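# The Limit of Optimizing Pessimism in Treatment Regimes: A Patient-by-Patient Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic methods for offline treatment learning act greedily on a uniform lower bound of the Q-function. Zhou et al. (2023) obtain this bound from a credible ellipsoid. In this article, we determine how much any other choice could gain.

For any posterior, any model continuous in its parameter, and any given population of state-action pairs, we construct a $1-\alpha$ credible set by letting patients veto posterior draws. A uniform bound with posterior error $\alpha'$ can exceed the resulting bound on at most a fraction $\alpha'/\alpha$ of the population, and the factor $1/\alpha$ is sharp.

We then study the Gaussian linear basis model with a fixed design, known noise variance and known state distribution. For every basis and dimension, no 95% uniform credible bound is tighter than ours by more than 0.32 standard errors on half of the population. For a fixed number of treatments, the best regret bound that the pessimism argument can give equals an optimal transport value, up to a constant number of standard errors. When one new treatment is compared with a standard care of known mean outcome, we also find the sharp regret of rules that harm no patient. The lower bounds in this model extend to all procedures, on average over a diffuse prior.

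## 1 INTRODUCTION

A treatment regime assigns treatments according to a patient's history. In medicine it often has to be learned from existing records, in which some treatments are rarely given to some kinds of patients. A regime that trusts its estimates may then select a treatment that looks good only because it is poorly measured. The pessimism principle guards against this by replacing the estimated Q-function with a lower bound that holds for all states and actions at once.

Zhou et al. (2023) proposed pessimism-based Bayesian learning (PBL), which minimizes the Q-function over a credible set. They write this as a chance-constrained problem and solve it with an ellipsoid. In a linear model with $p$ basis functions, the ellipsoid subtracts about $\sqrt p$ standard errors from every estimate. Any other set of the same posterior probability would also satisfy their constraint. In this article, we ask how little pessimism the best such set needs, for the model and the population at hand.

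### 1.1 Related Work

**Lower bounds for pessimism.** Jin et al. (2021), Zanette et al. (2021) and Li et al. (2022) proved minimax lower bounds for offline learning with linear models. Li et al. also showed that $\ell_\infty$ confidence sets can improve on ellipsoids. These lower bounds use specially chosen feature maps, and hold up to constant or logarithmic factors. Di et al. (2026) characterized the sample complexity of convex offline bandit classes up to doubly logarithmic factors. They study worst-case regret and do not require uniform validity.

**Simultaneous bands.** Bohrer (1973) and Naiman (1984) proved average-width optimality of particular regression bands. Freyberger and Rai (2018) characterized uniform bands and optimized them numerically. Montiel Olea and Plagborg-Møller (2019) studied the sup-$t$ band, which uses the best constant multiple of the standard error. Chaining gives bands that vary from point to point, up to a universal multiplicative constant; see Xu (2026) for a recent statement and its history. We know of no earlier band that is optimal for arbitrary features, at most points, within an additive constant.

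**Subgroup selection.** Reeve et al. (2023) and Müller et al. (2023) studied how to select patients while controlling the probability of including anyone who does not benefit. They obtained minimax rates under smoothness and monotonicity assumptions.

**Voting by veto and other tools.** Our construction is the sequential veto of Mueller (1978), with patients as voters and posterior draws as candidates. Our counting argument is the one behind the proportional veto core of Moulin (1981). Jiang et al. (2020) use a closely related notion of stability. The validity of our Monte Carlo version is the argument for statistically equivalent blocks (Tukey, 1947). The transport value that we use goes back to Fernique (1976). What is new is their use to identify the limit of uniform pessimism.

### 1.2 Our Proposal and Contributions

PBL discards the posterior draws that lie farthest from the posterior mean. We discard the same fraction of draws, but let patients choose them. The resulting bound gives a lower bound on the pessimism of every other method.

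1. For any posterior and any continuous model, a rival with one tenth of our error probability can be tighter on at most one tenth of the population (Theorem 1).
2. In the Gaussian linear model, the gain of a rival at the same level has a Gaussian tail that does not depend on the basis or the dimension (Theorem 2).
3. In that model, the best version of the regret bound of Zhou et al. is a transport value, with leading constant one (Theorem 3). We give examples where it has order $\sqrt{p\log p/n}$, $p^{3/4}/\sqrt n$ and $p/\sqrt n$. The ellipsoid gives $p/\sqrt n$ in all three.
4. For one new treatment against a known standard care, we determine the actual regret of the best rule that harms no patient (Theorem 4).

Appendix A extends the transport lower bound to backward induction with stagewise credible bounds and, asymptotically, to smooth nonlinear models.

## 2 PRELIMINARIES

### 2.1 Uniform Credible Bounds

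Let $x=(s,a)\in\mathcal X$ be a state-action pair. The mean reward is modeled by $f(x,w)$, which is measurable in $x$ and continuous in $w\in\mathbb R^p$. Let $\Pi$ be the posterior of $w$, exact or approximate.

A function $L:\mathcal X\to[-\infty,\infty]$ is *valid* at $w$ if $L(x)\le f(x,w)$ for every $x$. Its *posterior error* is
$$e(L)=\Pi\{w: L\text{ is not valid at }w\}.$$
A credible set $\mathcal W$ with $\Pi(\mathcal W)\ge1-\alpha$ gives the bound $L(x)=\inf_{w\in\mathcal W}f(x,w)$, and $e(L)\le\alpha$. A *procedure* is any map from the data and independent randomness to a bound $L$. All bounds, procedures and associated events are taken to be measurable.

We write $\gamma$ for the standard Gaussian law on $\mathbb R^p$, $\Phi$ for the normal distribution function, $\bar\Phi=1-\Phi$, and $z_q=\bar\Phi^{-1}(q)$. Throughout, $\alpha,\delta\in(0,1/2]$.

### 2.2 The Pessimism Principle

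Let $Q=f(\cdot,w)$ be the true Q-function and $\pi^*$ an optimal regime, with ties broken in a fixed way. Suppose $L$ is valid and $\hat\pi(s)$ maximizes $L(s,\cdot)$. Then $Q(s,\hat\pi(s))\ge L(s,\hat\pi(s))\ge L(s,\pi^*(s))$. Hence the regret of patient $s$ is at most $(Q-L)(s,\pi^*(s))$, and the average regret is at most
$$B(L)=\mathbb E\big[(Q-L)(S,\pi^*(S))\big].\tag{1}$$
This is the bound in Theorem 1 of Zhou et al. It involves only the optimal action.

**A toy example.** Let $w$ have posterior $N(0,1)$, and let two patients have mean rewards $w$ and $-w$. Any bound with error at most $\alpha$ is at most $-z_{\alpha/2}$ for one of them. A rival can give that patient $-z_\alpha$ by giving the other $-\infty$. So no bound is best for everyone: a gain of $z_{\alpha/2}-z_\alpha$ on half of the population is always available. We will show that a well-chosen bound never concedes more than this, in any Gaussian linear model.

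## 3 PESSIMISM BY VETO

### 3.1 Basic Idea: Offline Contextual Bandit

Fix a distribution $\nu$ on $\mathcal X$, which we call the population. The default is the state distribution combined with a uniformly random action. The choice of $\nu$ determines where the bound is tight. Validity is always required on all of $\mathcal X$.

> **Algorithm 1: Sequential veto.**
>
> **Input:** Independent draws $w_1,\dots,w_N$ from $\Pi$, and pairs $x_1,\dots,x_k$ with $k\le N$.
>
> **Step 1:** Set $J=\{1,\dots,N\}$. Give each draw an independent uniform label for breaking ties.
>
> **Step 2:** For $i=1,\dots,k$, choose $j_i\in\arg\min_{j\in J}f(x_i,w_j)$ and remove $j_i$ from $J$.
>
> **Output:** The vetoed draws $w_{j_1},\dots,w_{j_k}$ and the surviving draws.

For a general population, we take $k=\lfloor\alpha N\rfloor$ and sample the $x_i$ from $\nu$. The *veto set* $\mathcal W^\star$ is the support of a subsequential limit of the empirical measure of the survivors, as $N\to\infty$. The *veto bound* is
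$$L^\star(x)=\inf_{w\in\mathcal W^\star}f(x,w).$$

To improve on this bound for a patient, a rival must also exclude the draw that the patient vetoed. Different patients veto different draws. The rival's error therefore grows in proportion to the number of patients it helps.

### 3.2 Dynamic Treatment Regimes

With $T$ stages, PBL works backward. At stage $t$ it fits a posterior to pseudo-rewards, computes a lower bound at level $\alpha/T$, and passes the maximized bound to stage $t-1$. The veto set can replace the ellipsoid at each stage, given a population $\nu_t$ of histories and actions. Appendix A.1 compares the total penalty with that of all other stagewise credible bounds.

## 4 THEORY

We begin with a result that needs no Gaussian approximation or identifiability. It applies, for example, to Bayesian neural networks. All proofs are in Appendix B.

**Theorem 1.** *For every $f$ as in Section 2.1, and every $\Pi$, $\nu$ and $\alpha$, a veto set exists and $\Pi(\mathcal W^\star)\ge1-\alpha$. Every bound $L$ satisfies*
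$$\nu\{x:L(x)>L^\star(x)\}\le e(L)/\alpha.\tag{2}$$
*No choice of a bound with error at most $\alpha$ achieves a factor smaller than $1/\alpha$ in all models.*

When $\Pi$ is the exact posterior, Theorem 1 also constrains frequentist procedures. A procedure with coverage $1-\alpha'$ at every parameter has $\mathbb E\,e(L)\le\alpha'$ under the prior. So it beats $L^\star$ on an expected fraction of at most $\alpha'/\alpha$.

For a finite cohort, no limit in $N$ is needed.

**Proposition 1.** *Let $\nu$ be uniform on $\mathcal X=\{x_1,\dots,x_m\}$. Run Algorithm 1 on these $m$ pairs with $N=\lceil m/\alpha\rceil-1$, and set $\hat L(x_i)=f(x_i,w_{j_i})$. Averaging over the draws, $\mathbb E\,e(\hat L)\le\alpha$, and $\mathbb E\,\nu\{L>\hat L\}\le e(L)/\alpha$ for every fixed $L$.*

To compare bounds at the same level, we turn to the linear basis model.

**Assumption 1.** *(i) The rewards are $r_i=\phi(x_i)^\top w+\epsilon_i$, $i=1,\dots,n$, with independent $N(0,\sigma_0^2)$ errors and known $\sigma_0$. (ii) The design is fixed, and $\Sigma=\sigma_0^2\{\sum_i\phi(x_i)\phi(x_i)^\top\}^{-1}$ exists. (iii) The state distribution is known, and $\phi(x)\ne0$ for all $x$.*

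The matrix $\Sigma$ may be arbitrarily ill-conditioned, so coverage may be arbitrarily poor. Let $\hat w$ be the least squares estimate and $\hat Q=\phi^\top\hat w$. We use the flat-prior posterior $\Pi=N(\hat w,\Sigma)$. Define
$$\xi(x)=\Sigma^{1/2}\phi(x),\qquad\sigma(x)=\|\xi(x)\|,\qquad u(x)=\xi(x)/\sigma(x),\qquad Z=\Sigma^{-1/2}(\hat w-w).$$
Here $\sigma(x)$ is the standard error of $\hat Q(x)$. Every bound can be written as $L=\hat Q-b\sigma$, and we call the function $b$ its *degree of pessimism*. The bound is valid exactly when $Z$ belongs to
$$K_b=\{z:\langle z,u(x)\rangle\le b(x)\text{ for all }x\}.$$
Thus $e(L)=1-\gamma(K_b)$. The ellipsoid of PBL has $b\equiv\{\chi^2_{1-\alpha}(p)\}^{1/2}$.

We construct the veto set once, in the coordinate $Z$. This gives $L^\star=\hat Q-\beta\sigma$ for a function $\beta\ge z_\alpha$ that does not depend on the rewards. Since $Z\sim\gamma$ at every $w$, the veto bound has frequentist coverage at least $1-\alpha$.

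A general procedure can be tailored to one parameter value, so our lower bounds for procedures average over $w$. Fix any $w_0$ and $\tau>0$. Let $\mathbb P_\tau$ denote probability when $w\sim N(w_0,\tau^2\Sigma)$ and the data are generated from $w$. Put $\varepsilon_\tau=\sqrt p/(2\tau)$.

**Theorem 2.** *Suppose Assumption 1 holds, and let $t\ge0$.*

*(i) Every bound with $e(L)\le\alpha'$, where $0<\alpha'<1$, satisfies*
$$\nu\{L>L^\star+t\sigma\}\le\bar\Phi(z_{\alpha'}+t)/\alpha.\tag{3}$$

*(ii) For every procedure $L$ and every $q\in(0,1]$,*
$$\mathbb P_\tau\big(L\text{ is valid and }\nu\{L>L^\star+t\sigma\}\ge q\big)\le\Phi(z_{q\alpha}-t)+\varepsilon_\tau.$$

Take $\alpha=\alpha'=0.05$. A rival gains more than 0.32 standard errors on less than half of the population. It gains more than one standard error on at most 8.2%, and more than two on at most 0.3%. The threshold for one half is $z_{\alpha/2}-z_\alpha$, which the toy example shows to be exact. Letting $\tau\to\infty$ in (ii), a procedure that always gains more than 0.32 standard errors on half of the population cannot have 95% coverage at every $w$.

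In this sense $\beta(x)$ is the optimal degree of pessimism. We next compute its average. For a law $\rho$ on $\mathcal X$, let
$$\bar\sigma(\rho)^2=\int\sigma^2d\rho,\qquad\mathcal T(\rho)=\max\mathbb E\langle Z,Y\rangle.$$
The maximum is over all couplings of $Z\sim\gamma$ with a vector $Y$ distributed as $\xi(X)$, $X\sim\rho$.

**Proposition 2.** *Suppose Assumption 1 holds and $\bar\sigma(\rho)<\infty$.*

*(i) If $\gamma(K_b)\ge\delta$, then $\int\sigma b\,d\rho\ge\mathcal T(\rho)-(z_\delta+1)\bar\sigma(\rho)$.*

*(ii) If $\rho\le C\nu$, then $\int\sigma\beta\,d\rho\le\mathcal T(\rho)+\bar\sigma(\rho)\sqrt{2\log(eC/\alpha)}$.*

Under the default population, the law of $(S,\pi(S))$ is at most $|\mathcal A|\nu$ for every regime $\pi$. One credible set is therefore nearly optimal for all regimes, including the unknown optimal one. Write $\mathcal T^*$ and $\bar\sigma^*$ for the two quantities above when $\rho$ is the law of $(S,\pi^*(S))$.

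**Theorem 3.** *Suppose Assumption 1 holds, the action set $\mathcal A$ is finite, $\nu$ is the default population, and $\bar\sigma(\nu)<\infty$.*

*(i) For every procedure $L$,*
$$\mathbb P_\tau\big(L\text{ is valid and }B(L)<\mathcal T^*-(2z_\delta+1)\bar\sigma^*\big)\le2\delta+\varepsilon_\tau.$$

*(ii) At every $w$, with probability at least $1-\alpha-\delta$, the bound $L^\star$ is valid and its greedy regime has average regret at most*
$$B(L^\star)\le\mathcal T^*+\Big(z_\delta+\sqrt{2\log(e|\mathcal A|/\alpha)}\Big)\bar\sigma^*.$$

Both sides involve only the uncertainty of the optimal action, and their gap is a multiple of $\bar\sigma^*$ that does not depend on $p$. The theorem also shows when the radius $\sqrt p$ is wasteful. Let $W_2$ be the quadratic Wasserstein distance between $\gamma$ and the law of $\sqrt p\,\xi(S,\pi^*(S))/\bar\sigma^*$. Expanding the square gives
$$\mathcal T^*=\sqrt p\,\bar\sigma^*\{1-W_2^2/(2p)\}.$$
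So the bound $\sqrt p\,\bar\sigma^*$ is optimal to first order exactly when $W_2^2=o(p)$.

There is also a minimum amount of pessimism that no choice of basis avoids.

**Proposition 3.** *Suppose Assumption 1 holds, $\int uu^\top d\rho\preceq I/r$ for some $r>0$, and $\gamma(K_b)\ge\delta$. Then $\rho\{b\le t\}\le\log(1/\delta)/\{r\bar\Phi(t)\}$ for every real $t$.*

If $\rho$ weights the observed pairs in proportion to their leverages, then $r=p$ in every design. For fixed $\delta$ and $\eta\in(0,1)$, the degree of pessimism then exceeds $(1-\eta)\sqrt{2\log p}$ outside a set of vanishing $\rho$-measure, as $p\to\infty$.

Finally, we consider actual regret. Let a new treatment have mean outcome $Q(s)=\phi(s)^\top w$, so that $\mathcal X$ is now the state space. Let standard care have a known, patient-specific mean outcome $c$. A rule $d(s,c)\in\{0,1\}$ decides whether to use the new treatment. Giving equal weight to all values of $c$, its regret is
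$$R(d)=\mathbb E\int_{\mathbb R}\big[\max\{Q(S),c\}-d(S,c)Q(S)-\{1-d(S,c)\}c\big]\,dc.$$

Call $d$ *harmless* if $d(s,c)=1$ implies $Q(s)\ge c$. Any rule that bounds each patient's regret by a finite multiple of the standard error of that patient's optimal action is harmless, because standard care has standard error zero. Let $P_S$ be the state distribution and $\bar\sigma=\bar\sigma(P_S)$. Take $d\nu=\sigma^2dP_S/\bar\sigma^2$ and $\bar\beta=\|\beta\|_{L^2(\nu)}$.

**Theorem 4.** *In this setting, suppose Assumption 1 holds and $\bar\sigma<\infty$. Then $\bar\beta<\infty$, and the following hold.*

*(i) Every data-dependent, possibly randomized, rule $d$ satisfies*
$$\mathbb P_\tau\Big(d\text{ is harmless and }\sqrt{2R(d)}<\bar\sigma\big\{\bar\beta-2z_\delta-1-\sqrt{2\log(e/\alpha)}\big\}\Big)\le2\delta+\varepsilon_\tau.$$

*(ii) At every $w$, with probability at least $1-\alpha-\delta$, the rule $d^\star=\mathbf 1\{c\le L^\star(s)\}$ is harmless and $\sqrt{2R(d^\star)}\le\bar\sigma(\bar\beta+z_\delta+1)$.*

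At fixed confidence levels, the optimal regret of a harmless rule is thus $\frac12\bar\sigma^2\{\bar\beta+O(1)\}^2$, for every basis and design. The rule without pessimism has expected regret $\frac12\bar\sigma^2$. When $\bar\beta$ is large, avoiding harm therefore multiplies the regret by $\{1+o(1)\}\bar\beta^2$.

## 5 EXAMPLES

**Setup.** Let $\mathcal A=\{-1,1\}$ and $Q(s,a)=a\,\phi(s)^\top w$, with $\mathbb E\,\phi(S)\phi(S)^\top=I$. Take a balanced design with $\Sigma=I/n$, so that $\bar\sigma^*=\sqrt{p/n}$.

Reversing every decision of a regime leaves its transport value unchanged, and the laws of the two regimes average to $\nu$. By Proposition 2, the transport value of every regime is therefore $\int\sigma\beta\,d\nu+O(\sqrt{p/n})$. In particular, at every $w$,
$$\mathcal T^*=n^{-1/2}\big\{\max\mathbb E\langle Z,\phi(S)\rangle+O(\sqrt p)\big\}.$$

**Results.** The table gives the leading term of $\sqrt n\,B(L)$ as $p\to\infty$.

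| Basis | Best uniform bound | Ellipsoid |
|---|---|---|
| Scaled indicators of $p$ equally likely strata | $\sqrt{2p\log p}$ | $p$ |
| The $p=\binom m2$ pairwise products of $m$ fair signs | $P_*(2p)^{3/4}$ | $p$ |
| Independent standardized covariates with a fixed law $F$ | $\kappa_F\,p$ | $p$ |

In the first two rows, the feature vector that maximizes $\langle Z,\phi(s)\rangle$ is uniformly distributed, by symmetry. It thus gives an optimal coupling, with value $\mathbb E\max_s\langle Z,\phi(s)\rangle$. In the second row this is the ground state energy of the Sherrington–Kirkpatrick model. It equals $\{P_*+o(1)\}m^{3/2}$, where $P_*\approx0.763$ is the Parisi constant (Auffinger and Chen, 2017).

In the third row, the quantile coupling maximizes the contribution of every coordinate at once, and $\kappa_F=\int_0^1F^{-1}(v)\Phi^{-1}(v)\,dv$. This equals one for Gaussian covariates, about 0.80 for fair signs, and about 0.27 for binary covariates of prevalence 1%. It tends to zero with the prevalence.

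Tuning a single multiplier cannot achieve these last gains. With binary covariates of any prevalence, choosing $s_j=\mathbf 1\{Z_j>0\}$ gives $\sup_x\langle Z,u(x)\rangle\ge0.56\sqrt p$ with probability tending to one. So the best constant degree of pessimism is at least $0.56\sqrt p$ for large $p$.

Zhou et al. derive the rate $\bar c\sqrt{p/n}$ from (1). In none of the three examples can that argument give a constant $\bar c$ free of $p$, whichever credible set is used. In the third, $\bar c$ must have order at least $\sqrt p$.

## 6 DISCUSSIONS

We have determined how far the credible ellipsoid can be improved. In the Gaussian linear model, the optimal degree of pessimism is a function of the patient and the treatment. It is determined up to an additive term with a Gaussian tail, and its average is a transport value.

There are three limitations. First, Theorem 3 is a lower bound on the guarantee (1). A rule that gives up patientwise protection can have smaller average regret, and our lower bound on actual regret covers only harmless rules. Second, the optimal bound depends on $\nu$, and we do not study the cost of estimating it. Third, Proposition 1 needs $O(m^2/\alpha)$ model evaluations for a cohort of $m$ pairs, but for a continuous population we give no bound on the computational cost.

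## A ADDITIONAL THEORETICAL RESULTS

### A.1 Theory for Dynamic Treatment Regimes

Suppose stage $t$ uses a linear model with nonzero features and posterior $N(\hat w_t,\Sigma_t)$, where $\Sigma_t\succ0$ is fixed by the design. Let $\sigma_t$ be its standard error and $b_t$ its degree of pessimism. Let $\rho_t$ be the law of the history and action at stage $t$ under $\pi^*$, with associated quantities $\mathcal T_t$ and $\bar\sigma_t<\infty$.

The multi-stage regret bound of Zhou et al. equals the total penalty $\sum_t\int\sigma_tb_t\,d\rho_t$, minus the stagewise estimation errors averaged under $\pi^*$. Applying Proposition 2 at each stage gives the following.

**Corollary A1.** *If every stagewise bound has posterior error at most $1/2$, the total penalty is at least $\sum_t(\mathcal T_t-\bar\sigma_t)$. If $\rho_t\le C_t\nu_t$, the veto bounds at level $\alpha/T$ have total penalty at most $\sum_t\{\mathcal T_t+\bar\sigma_t\sqrt{2\log(eTC_t/\alpha)}\}$.*

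### A.2 Lower Bound for Smooth Nonlinear Models

**Assumption A1.** *The dimension $p$ is fixed, and the first two derivatives of $f(x,w)$ in $w$ are uniformly bounded. For almost every true value $w$ under the prior, the Bernstein–von Mises theorem holds in the following form. There are a matrix $I_w\succ0$ and statistics $\hat w_n$ such that, with $\Sigma_n=(nI_w)^{-1}$:*

*(i) $Z_n=\Sigma_n^{-1/2}(\hat w_n-w)$ converges in law to $\gamma$;*

*(ii) the total variation distance between the posterior and $N(\hat w_n,\Sigma_n)$ tends to zero in probability.*

Define $\mathcal T^*$ and $\bar\sigma^*$ using $\xi(x)=\Sigma_n^{1/2}\nabla f(x,w)$.

**Theorem A1.** *Suppose Assumption A1 holds and $w$ is drawn from the prior. For every sequence of procedures $L_n$ and every $\eta>0$,*
$$\limsup_{n\to\infty}\mathbb P\big(L_n\text{ is valid and }B(L_n)<\mathcal T^*-(2z_\delta+1)\bar\sigma^*-\eta n^{-1/2}\big)\le3\delta.$$

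## B PROOFS

We use four published results.

**(F1)** (Borell, 1975.) If $K$ is closed and $\gamma(K)\ge\Phi(z)$, then $\gamma\{y:\operatorname{dist}(y,K)\le t\}\ge\Phi(z+t)$ for all $t\ge0$.

**(F2)** (Kwapień, 1994.) If $\psi:\mathbb R^p\to\mathbb R$ is convex and $\gamma$-integrable, then $\gamma\{\psi\le\int\psi\,d\gamma\}\ge1/2$.

**(F3)** (Villani, 2003, Theorems 1.3 and 2.9.) If $\bar\sigma(\rho)<\infty$, the maximum defining $\mathcal T(\rho)$ is attained. Moreover, there is a proper convex function $\psi$, with convex conjugate $\psi^*$, such that $\int\psi\,d\gamma+\int\psi^*(\xi)\,d\rho=\mathcal T(\rho)$ and both integrals are finite.

**(F4)** (Ball, 1989.) If unit vectors $u_j$ and numbers $c_j>0$ satisfy $\sum_jc_ju_ju_j^\top=I$, then $\int\prod_jg_j(\langle z,u_j\rangle)^{c_j}dz\le\prod_j(\int g_j)^{c_j}$ for all integrable $g_j\ge0$.

We also use an elementary bound. If $M\ge1$ and $\mathbb P(V>t)\le Me^{-t^2/2}$ for all $t\ge0$, then
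$$\mathbb EV_+^2\le\int_0^\infty\min(1,Me^{-v/2})\,dv=2\log(eM).\tag{4}$$

### B.1 Proof of Theorem 1

Let $G$ be the Polish space of continuous functions on $\mathbb R^p$, with locally uniform convergence. The map $x\mapsto f(x,\cdot)\in G$ is measurable, and evaluation $(g,w)\mapsto g(w)$ is continuous. Let $\tilde\nu$ be the image of $\nu$ in $G$, and write $g_i=f(x_i,\cdot)$.

Almost surely, the empirical laws of $(g_i)$ and $(w_j)$ converge weakly to $\tilde\nu$ and $\Pi$. Fix such a realization. For each $N$, run Algorithm 1 with $k=\lfloor\alpha N\rfloor$, and set
$$\mu_N=\frac1N\sum_{i\le k}\delta_{(g_i,w_{j_i})},\qquad\lambda_N=\frac1N\sum_{j\text{ surviving}}\delta_{w_j}.$$
The first marginal of $\mu_N$ converges to $\alpha\tilde\nu$. Its second marginal plus $\lambda_N$ is the empirical law of the draws, which converges to $\Pi$. Both sequences are therefore tight, and along a subsequence they converge weakly to measures $\mu$ and $\lambda$. The marginals of $\mu$ are $\alpha\tilde\nu$ and $\Pi-\lambda$, and $\lambda$ has mass $1-\alpha$. Put $\mathcal W^\star=\operatorname{supp}\lambda$. Then $\Pi(\mathcal W^\star)\ge\lambda(\mathcal W^\star)=1-\alpha$.

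Every survivor was available at every veto. Hence $\mu_N\otimes\lambda_N$ gives no mass to the open set $\{(g,w,w'):g(w)>g(w')\}$. By the portmanteau theorem, neither does $\mu\otimes\lambda$. The support of this product is the product of the supports, so
$$g(w)\le\inf_{\mathcal W^\star}g\qquad\text{for all }(g,w)\in\operatorname{supp}\mu.\tag{5}$$

Given $L$, let $\mathcal V$ be the closed set of parameters at which it is valid. Let $E=\{g:\inf_{\mathcal V}g>\inf_{\mathcal W^\star}g\}$. This is a Borel set, because both infima are upper semicontinuous in $g$. If $L(x)>L^\star(x)$, then $f(x,\cdot)\in E$. If $(g,w)\in\operatorname{supp}\mu$ and $g\in E$, then (5) gives $w\notin\mathcal V$. Therefore
$$\alpha\,\nu\{L>L^\star\}\le\mu(E\times\mathbb R^p)\le\mu(G\times\mathcal V^c)\le\Pi(\mathcal V^c)=e(L).$$

For sharpness, take $p\ge2$, let $\nu$ be uniform on $\{1,\dots,p\}$, and let $f(i,w)$ be the $i$th coordinate of $w$. Let $\Pi$ give mass $\alpha/(p-1)$ to the negative of each coordinate vector, and the remaining mass to zero. Any $L_0$ with $e(L_0)\le\alpha$ has $L_0(i)\le-1$ for some $i$. Let $L$ equal $0$ at this $i$ and $-1$ elsewhere. Then $e(L)=\alpha/(p-1)$, and
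$$\nu\{L>L_0\}\ge1/p=(1-1/p)\,e(L)/\alpha.$$
Now let $p\to\infty$. ∎

### B.2 Proof of Proposition 1

Add an independent draw $w'\sim\Pi$ with its own label, and run the algorithm on all $N+1$ draws. By exchangeability, $w'$ is vetoed with probability $m/(N+1)\le\alpha$. If it survives, the same draws are vetoed as in the original run, and $f(x_i,w')\ge\hat L(x_i)$ for every $i$. Thus $\mathbb E\,e(\hat L)\le\alpha$.

If $L(x_i)>\hat L(x_i)$, then $L$ is not valid at $w_{j_i}$. The indices $j_i$ are distinct. So $m\,\nu\{L>\hat L\}$ is at most the number of draws at which $L$ is not valid. That number has mean $Ne(L)\le me(L)/\alpha$. ∎

### B.3 Proof of Theorem 2

Each $u(x)$ is a unit vector, so $K_{b+t}$ contains every point within distance $t$ of $K_b$. If $\gamma(K_b)\ge\Phi(z)$, then (F1) gives $e(L-t\sigma)\le\bar\Phi(z+t)$. Applying (2) to $L-t\sigma$,
$$\gamma(K_b)\ge\Phi(z)\quad\Longrightarrow\quad\nu\{\beta>b+t\}\le\bar\Phi(z+t)/\alpha\quad\text{for all }t\ge0.\tag{6}$$
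Taking $z=z_{\alpha'}$ proves (i).

We next show that, for every procedure and every $v\in(0,1)$,
$$\mathbb P_\tau\big(Z\in K_b,\ \gamma(K_b)\le v\big)\le v+\varepsilon_\tau.\tag{7}$$
The function $b$ is determined by $\hat w$, the regression residuals and the external randomness. The last two are independent of $(\hat w,Z)$. Also $\Sigma^{-1/2}(\hat w-w_0)=\tau Z'+Z$, where $Z'\sim\gamma$ is independent of $Z$. The mutual information between $Z$ and all inputs of the procedure is thus
$$\tfrac p2\log(1+\tau^{-2})\le p/(2\tau^2).$$
By Pinsker's inequality, their joint law is within total variation $\varepsilon_\tau$ of the product of its marginals. Under that product, the probability in (7) is $\mathbb E[\gamma(K_b)\mathbf 1\{\gamma(K_b)\le v\}]\le v$. This proves (7).

By (6), $\nu\{\beta>b+t\}\ge q$ forces $\gamma(K_b)\le\Phi(z_{q\alpha}-t)$. Part (ii) now follows from (7). ∎

### B.4 Proofs of Proposition 2 and Theorem 3

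Write $h_K(y)=\sup_{z\in K}\langle z,y\rangle$. Let $K$ be any closed set with $\gamma(K)\ge\delta$, and let $D=\operatorname{dist}(Z,K)$. By (F1), $\mathbb P(D>t)\le\bar\Phi(t-z_\delta)$ for $t\ge0$, so $(\mathbb ED^2)^{1/2}\le z_\delta+1$. Under an optimal coupling, $\langle Z,Y\rangle\le h_K(Y)+\|Y\|D$. The Cauchy–Schwarz inequality gives
$$\int h_K(\xi)\,d\rho\ge\mathcal T(\rho)-(z_\delta+1)\bar\sigma(\rho).\tag{8}$$
Since $h_{K_b}(\xi)\le\sigma b$, this proves Proposition 2(i).

For part (ii), take $\psi$ from (F3), and add a constant so that $\int\psi\,d\gamma=0$. It is convex and finite almost everywhere, hence finite everywhere. By (F2), the set $K=\{\psi\le0\}$ has $\gamma(K)\ge1/2$. Put $b_0(x)=h_K(u(x))$, so that $K\subseteq K_{b_0}$.

For $z\in K$ we have $\langle z,\xi\rangle\le\psi^*(\xi)$. Thus $\int\sigma b_0\,d\rho\le\mathcal T(\rho)$, and $b_0$ is finite $\rho$-almost everywhere. By (6) with $z=0$,
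$$\rho\{\beta>b_0+t\}\le(C/\alpha)e^{-t^2/2}.$$
By (4) and the Cauchy–Schwarz inequality, $\int\sigma(\beta-b_0)_+\,d\rho\le\bar\sigma(\rho)\sqrt{2\log(eC/\alpha)}$. Adding the two bounds proves Proposition 2(ii).

For Theorem 3, let $\rho$ be the law of $(S,\pi^*(S))$. Since $\hat Q-Q=\langle Z,\xi\rangle$,
$$B(L)=\int\sigma b\,d\rho-U,\qquad U=\Big\langle Z,\int\xi\,d\rho\Big\rangle.$$
Given $w$, the law $\rho$ is fixed, and $U$ is centered normal with standard deviation at most $\bar\sigma^*$. Each of the events $U>z_\delta\bar\sigma^*$ and $U<-z_\delta\bar\sigma^*$ has probability at most $\delta$.

By (7), outside an event of probability $\delta+\varepsilon_\tau$, a valid $L$ has $\gamma(K_b)>\delta$. Proposition 2(i) is deterministic and holds for every $\rho$, so part (i) follows. Part (ii) follows from Proposition 2(ii) with $C=|\mathcal A|$, the coverage of $L^\star$, and (1). ∎

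### B.5 Proof of Proposition 3

Let $E=\{b\le t\}$, and assume $\rho(E)>0$. The mean of an integrable finite-dimensional random vector lies in the convex hull of its range. Hence there are finitely many $u_j\in u(E)$ and $c_j>0$ with
$$\sum_jc_ju_ju_j^\top=r\int_Euu^\top d\rho\preceq I,\qquad\sum_jc_j=r\rho(E).$$
Add rank-one terms to make the sum equal to $I$. In (F4), use the standard normal density for the added directions, and its restriction to $(-\infty,t]$ for the original ones. The integrand is then the density of $\gamma$ restricted to $\{z:\langle z,u_j\rangle\le t\text{ for all original }j\}$. This set contains $K_b$, so
$$\delta\le\Phi(t)^{r\rho(E)}\le\exp\{-r\rho(E)\bar\Phi(t)\}.$$
Taking logarithms completes the proof. ∎

### B.6 Proof of Theorem 4

By (F2), $b\equiv\sqrt p$ has $\gamma(K_b)\ge1/2$. Then (6) and (4) give $\bar\beta<\infty$.

Given a rule $d$, let $L(s)=\sup\{c:d(s,c)=1\}$, and write $L=\hat Q-b\sigma$. The rule is harmless exactly when $L$ is valid. In that case it uses standard care for all $c\in(L(s),Q(s))$, and so
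$$\sqrt{2R(d)}\ge\|Q-L\|_{L^2(P_S)}=\|\sigma b-\langle Z,\xi\rangle\|_{L^2(P_S)}.\tag{9}$$
Equality holds for the threshold rule $\mathbf 1\{c\le L(s)\}$.

The function $H(z)=\|\langle z,\xi\rangle\|_{L^2(P_S)}$ is convex and $\bar\sigma$-Lipschitz, and $\mathbb EH(Z)\le\bar\sigma$. By (F2) and (F1),
$$\mathbb P\{H(Z)>\bar\sigma(1+z_\delta)\}\le\delta.\tag{10}$$
Also $\|\sigma\beta\|_{L^2(P_S)}=\bar\sigma\bar\beta$. Part (ii) follows from the equality case of (9), the bound (10) and the triangle inequality.

For part (i), suppose $d$ is harmless and $\gamma(K_b)>\delta$. We may assume that $b$ is finite almost everywhere, since otherwise $R(d)=\infty$. By (6) with $z=-z_\delta$, we have $\nu\{\beta>b+z_\delta+t\}\le\alpha^{-1}e^{-t^2/2}$. Then (4) gives
$$\|(\beta-b)_+\|_{L^2(\nu)}\le z_\delta+\sqrt{2\log(e/\alpha)}.$$
Pointwise, $0\le\sigma\beta\le(Q-L)+|\langle Z,\xi\rangle|+\sigma(\beta-b)_+$. Taking norms and using (9),
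$$\bar\sigma\bar\beta\le\sqrt{2R(d)}+H(Z)+\bar\sigma\big\{z_\delta+\sqrt{2\log(e/\alpha)}\big\}.$$
The claim follows from (7) and (10). ∎

### B.7 Proof of Theorem A1

Let $v_n=1-e(L_n)$ under the exact posterior. Conditioning on the data and the external randomness gives
$$\mathbb P(L_n\text{ is valid},\ v_n\le2\delta)=\mathbb E[v_n\mathbf 1\{v_n\le2\delta\}]\le2\delta.$$

Now fix a true value $w$ at which Assumption A1 holds. Choose $M$ with $\gamma\{\|z\|>M\}\le\delta/2$, and define the closed set
$$K_n=\{z:\|z\|\le M,\ L_n\text{ is valid at }\hat w_n-\Sigma_n^{1/2}z\}.$$
With probability tending to one, the total variation distance in Assumption A1 is at most $\delta/2$. On that event, $v_n>2\delta$ implies $\gamma(K_n)\ge\delta$. By Taylor's theorem, uniformly over $x$ and $z\in K_n$,
$$L_n(x)\le Q(x)+\langle Z_n-z,\xi(x)\rangle+O_P(n^{-1}).$$
Let $\rho$ be the law of $(S,\pi^*(S))$. Optimizing over $z$, integrating and applying (8), we obtain
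$$B(L_n)\ge\mathcal T^*-(z_\delta+1)\bar\sigma^*-\Big\langle Z_n,\int\xi\,d\rho\Big\rangle-O_P(n^{-1}).$$
The inner product exceeds $z_\delta\bar\sigma^*+\eta n^{-1/2}/2$ with limiting probability at most $\delta$. So, at this $w$, the event that $v_n>2\delta$ and $B(L_n)$ falls below the stated threshold has upper limiting probability at most $\delta$. Integrating over $w$ by the reverse Fatou lemma and adding $2\delta$ completes the proof. ∎
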